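# Beating Belief Propagation in Gossip Models with Drifting Communities Takes Large Memory or Nearly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in an asynchronous gossip model where $n$ nodes meet in random pairs, at rates determined by hidden labels, and each label is resampled at a positive rate. All model parameters are constants. We compare arbitrary protocols with belief propagation, which is given an arbitrarily small constant amount of extra side information. Without any complexity assumption, we prove that protocols with $n^{o(1)}$ bits per node need time $\exp(n^{1-o(1)})$ to exceed its accuracy by a constant. In particular, without side information and below the model's Kesten–Stigum threshold, they need this long to beat random guessing by a constant.

For symmetric assortative communities and nodes with a common clock, the threshold is sharp: above it, constant memory and $O(\log n)$ time suffice. When the number of such communities is a large constant, we also exhibit a range below the threshold where $\tilde O(n)$ bits per node give 98% accuracy in $O(\log n)$ time. In that range, $\tilde\Omega(n)$ bits are necessary for polylogarithmic time.

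## 1 Introduction

In a gossip system, the pattern of meetings carries information about the nodes. If nodes in the same community meet more often, each node may hope to learn its community while storing very little. Mallmann-Trenn, Musco and Musco [MMM18] showed how to do this for two fixed communities, using a distributed version of Oja's algorithm. They noted that belief propagation (BP), which improves on spectral methods in the centralized setting, was not known to work asynchronously.

Behind this remark lies the question of what the best gossip protocol can achieve. For centralized algorithms, Decelle et al. [DKMZ11] predicted that BP is optimal among efficient methods. They also predicted a *hard phase* below the Kesten–Stigum (KS) threshold, where communities are identifiable but take exponential time to find. Ghasemian et al. [GZC+15] raised the same question for communities that change over time. Proving these predictions for general algorithms is beyond current complexity theory.

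We prove their analogue for gossip protocols with limited memory.

### Our contributions

We use the weighted communication model of [MMM18], with $k$ communities and with each label resampled at rate $\mu>0$. Each node has about one meeting per unit time. Let $\lambda$ be the largest absolute nontrivial eigenvalue of the transition matrix between the labels of meeting nodes. If pairs have weight $p$ within a community and $0<q<p$ across communities, then
$$\lambda=\frac{p-q}{p+(k-1)q}.$$
We call this the $(p,q)$ case. Optionally, at each integer time each node is told its label with probability $\alpha$. Let $\mathrm{BP}(\alpha)$ be the limiting accuracy of BP with these *hints*. Protocols may use a common clock and unlimited local computation.

**Optimality of belief propagation.** Constant memory suffices to approach $\mathrm{BP}(\alpha)$ (Theorem 3.2). Our main result, Theorem 3.7, is the converse. For $\beta>\alpha$ and $\epsilon>0$ there is a constant $C$ such that every protocol with $S\ge2$ bits per node satisfies, at every integer time $t\ge1$,
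$$\mathbb P\big[\text{accuracy at time }t>\mathrm{BP}(\beta)+\epsilon\big]\le C\min\big\{t\,e^{-n/S^C},\ e^{CSt-n/C}\big\}.$$
For all but countably many $\alpha$, this determines the best accuracy attainable with $n^{o(1)}$ bits in time $\exp(n^{1-\Omega(1)})$.

**A sharp computational threshold.** Suppose there are no hints. If $\lambda^2<2\mu$, protocols with $n^{o(1)}$ bits need time $\exp(n^{1-o(1)})$ to gain a constant advantage over guessing (Corollary 4.2). If $\lambda^2>2\mu$, then in the $(p,q)$ case a constant-memory variant of Oja's algorithm gains such an advantage in $O(\log n)$ time and keeps it for $e^{\Omega(n)}$ time (Theorem 4.3).

**A hard phase.** In the $(p,q)$ case with large $k$, part of the region $\lambda^2<2\mu$ is solvable (Theorem 5.1). There, $O(n\log^2n)$ bits per node find the communities in $O(\log n)$ time. Constant memory can also *maintain* a correct labeling for exponential time, although it needs exponential time to *find* one.

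**The method.** The difficulty begins once nodes can store identifiers. Their states may then all be distinct, so the empirical distribution of states has no useful mean-field limit. With polylogarithmic memory, the population can jointly store all recent meetings and can broadcast in $O(\log n)$ time. Counting the bits that can be broadcast gives only $St=\Omega(n)$.

We instead ask how well an observer who knows the entire present configuration could decode a random node's state $O(\log S)$ time units later. A compression argument shows that an $S$-bit state can make use of only $O(S)$ of the observer's labels. Drift erases the influence of so few labels. This yields an invariant whose error does not accumulate over time.

Our theorems concern gossip with drifting labels, and say nothing about centralized algorithms or static graphs. We leave open the case $\lambda^2=2\mu$ and the optimal accuracy without hints above the threshold. For $S\ge n^{1/C}$ we prove only $St=\Omega(n)$.

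### Related work

Distributed protocols for fixed communities have been based on averaging [BCM+17], Oja's algorithm [MMM18] and majority dynamics [CNS18]. These works give upper bounds. Ghasemian et al. [GZC+15] derive a KS threshold for a dynamic block model, whose continuous-time limit is $\lambda^2=\mu$. Their messages travel in both directions of time. Gossip messages travel only forward, which accounts for our factor of two.

Rigorous evidence for hardness below KS includes lower bounds for low-degree polynomials [HS17, CMSW25]. Closest to our setting, Wu et al. [WBL+21] analyze streaming BP in a growing block model. They prove lower bounds for local algorithms, also when Lipschitz summary statistics are allowed. Jain et al. [JKLM19] study bounded-memory message passing on trees. Our bound allows arbitrary updates and persists long after information has crossed the whole network. Its form resembles Raz's time–space bound for parity learning [Raz16]. We know of no earlier bound of this form with a sharp transition at a KS threshold.

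Several ingredients come from earlier work:

- The tree approximation follows the interaction-graph method [GM97].
- Lemma 4.1 is a continuous-time version of the theorem of Janson and Mossel [JM04].
- Replacing an unknown decoder by a table of labeled samples was suggested by Rothblum's argument for compact homomorphic encryption [Rot11].
- We use density-restoring partitions [GPW17] and pinning [Mon08, RT12].
- Section 5 follows the ideas used to cross the KS threshold on trees and static graphs [Mos01, BMNN16].

## 2 Preliminaries

### 2.1 Notation

Let $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for total variation distance, and $\rho F$ for the mean of $F$ under a law $\rho$. Constants may depend on the model parameters and on accuracy parameters, but never on $n$, $S$, $t$ or the protocol.

A *channel* $\nu$ is a family of laws $\nu(\cdot|a)$, $a\in[k]$, on a common output space. Let $[\nu]$ be the joint law of a uniform label and its output, and let $d(\nu,\nu')=\|[\nu]-[\nu']\|$. We write $\nu\preceq\mathcal Y$ if $\nu$ is obtained by applying a Markov kernel to the output of $\mathcal Y$. Finally,
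$$\operatorname{def}(\nu,\mathcal Y)=\inf\{d(\nu,\nu'):\nu'\preceq\mathcal Y\}.$$

### 2.2 Computational model

Fix $k\ge2$, $\mu>0$, $\alpha\in[0,1)$, and a symmetric function $w:[k]^2\to(0,\infty)$ such that $\mathbf P=w/k$ is a stochastic matrix. Let $\lambda$ be the operator norm of $\mathbf P$ on vectors with zero sum.

**Definition 2.1 (Communication model with drift).** The initial labels $\sigma_u\in[k]$ of the $n$ nodes are independent and uniform. Each is resampled uniformly at rate $\mu$, without the node being notified. Each pair $\{u,v\}$ meets at rate $w(\sigma_u,\sigma_v)/n$. At each integer time, each node independently receives its label as a hint with probability $\alpha$.

The $(p,q)$ case is $w(a,b)=1-\lambda+k\lambda\mathbf 1[a=b]$ with $0<\lambda<1$.

**Definition 2.2 (Protocol).** An $S$-bit protocol, $S\ge2$, has a state set $\Sigma$ of size at most $2^S$. Initial states are arbitrary but do not depend on the labels. When two nodes meet, they update by a randomized rule that depends on both states and on the time, and is symmetric in the two nodes. At each integer time, each node also makes a randomized local update, depending on its state, its hint and the time. A fixed function $\Sigma\to[k]$ gives each node's output.

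The rules may depend on $n$ and on all parameters. Identifiers are allowed if they fit in the state. By conditioning, our lower bounds also allow shared randomness.

### 2.3 Distributed community tracking problem

We observe the system at integer times, just before the hints and local updates. Let $\mathcal F_t$ be the history up to that moment. The *accuracy* $\operatorname{acc}(t)$ is the fraction of nodes whose output equals their current label, maximized over permutations of the outputs.

Tracing a node's meetings backward in time leads to the following object.

**Definition 2.3 (Causal tree).** The tree of depth $\tau\in\{1,2,\dots,\infty\}$ starts with one lineage, which has a uniform root label $\sigma_0$. As the depth increases, each lineage resamples its label at rate $\mu$. At rate $1$ it spawns a new lineage, whose label is drawn from its own through $\mathbf P$. At each depth $1,\dots,\tau$, each lineage shows its label as a hint with probability $\alpha$.

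Let $\mathcal T$ record the branchings, their depths and the hints, but not the resamplings. The lineages at depth $\tau$ are the *leaves*. Their expected number is $e^\tau$.

Let $\mathcal Y_\beta$ be the channel from $\sigma_0$ to $\mathcal T$ when the depth is infinite and the hint probability is $\beta$. BP computes posteriors on trees, so for this tree we define
$$\mathrm{BP}(\beta)=\mathbb E\max_a\mathbb P[\sigma_0=a\mid\mathcal T].$$
This function is nondecreasing, and $\mathrm{BP}(0)=1/k$.

## 3 Asynchronous belief propagation

### 3.1 Approximation by the causal tree

Let $\nu_t(\cdot|a)$ be the empirical law of the states of nodes with label $a$ at time $t$, chosen arbitrarily if there are none. Let $\Delta_t$ be the distance of the label frequencies from uniform. Hoeffding's inequality gives
$$\mathbb P[\Delta_t>y]\le2^ke^{-2ny^2}.\tag{1}$$
We extend the labels stationarily to negative times, during which the protocol is idle. Let $\nu^\circ$ be the channel that ignores its input and outputs the initial state of a random node.

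Two operations on channels will be used throughout.

- For a channel $\nu$ into $\Sigma$, give the leaves of the depth-$\tau$ tree independent states through $\nu$. Run the protocol's rules for the interval $[t,t+\tau)$ from the leaves to the root. The channel from $\sigma_0$ to the root's state is $\Phi_t^\tau\nu$.
- For a channel $\mathcal Q$, pass the leaf labels independently through $\mathcal Q$. The channel from $\sigma_0$ to $\mathcal T$ together with these outputs is $\mathcal B^\tau\mathcal Q$.

**Lemma 3.1 (Tree approximation).** *There is $C_1\ge2$ with the following property. Let $\tau,m\ge1$ be integers, let $G=C_1me^{C_1\tau}$, and let $F:([k]\times\Sigma)^m\to[0,1]$. Put*
$$\mathcal E=\big|[\nu_{t+\tau}]^{\otimes m}F-[\Phi_t^\tau\nu_t]^{\otimes m}F\big|.$$
*Then for every $x>0$,*
$$\mathbb P\big[\mathcal E>G(x+\Delta_t)+G^2/n\ \big|\ \mathcal F_t\big]\le C_1e^{-nx^2}.$$
*For $t\le0$, the same bound holds for $|[\nu_t]^{\otimes m}F-[\nu^\circ]^{\otimes m}F|$, without the conditioning and without $\Delta_t$.*

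The proof is in Appendix A. In particular, for $\delta\in(0,1)$,
$$\Delta_t\le\frac{\delta}{3G}\quad\Longrightarrow\quad\mathbb P[\mathcal E>\delta\mid\mathcal F_t]\le C_1e^{-n\delta^2/(9G^2)}.\tag{2}$$
If $G^2/n>\delta/3$, this holds because the right side exceeds one.

**Theorem 3.2 (BP with constant memory).** *For every $\epsilon>0$ there are $L$ and an $O(1)$-bit protocol such that, at each integer $t\ge L$, $\operatorname{acc}(t)\ge\mathrm{BP}(\alpha)-\epsilon$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Cut $\mathcal T$ at depth $L$ and round its branching depths down to multiples of $2^{-L}$. By martingale convergence, for large $L$ the best estimate from this record has accuracy at least $\mathrm{BP}(\alpha)-\epsilon/3$. Discarding records with more than $B$ leaves costs at most $\epsilon/3$ for large $B$.

Each node keeps such a record of its causal past since each of the last $L$ integer times. At a meeting, it joins the corresponding records under a new branch point, and replaces oversized ones by an overflow symbol. This takes finitely many states. Now apply (1) and (2) with $m=1$ and $\tau=L$. ∎

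### 3.2 A barrier channel

The slack between $\alpha$ and $\beta$ lets us turn approximate bounds on information into exact ones. The next lemma is proved in Appendix B.

**Lemma 3.3 (Barrier).** *For $\alpha<\beta<1$ there are $\delta_0>0$ and a channel $\mathcal Q$ with finitely many outputs such that:*

1. *$\mathcal B^\tau\mathcal Q\preceq\mathcal Y_\beta$ for every integer $\tau\ge1$.*
2. *Every channel $\nu$ with finitely many outputs and $\operatorname{def}(\nu,\mathcal Y_\beta)<\delta_0$ satisfies $\nu\preceq\mathcal Q$.*

We call the outputs of $\mathcal Q$ *types*.

### 3.3 Short states forget

We first record two simple estimates.

**Lemma 3.4 (Influence of leaves).** *Condition the depth-$\tau$ tree on $\mathcal T$ and on the types of some leaves. Revealing the labels of a given set $I$ of leaves changes the posterior of $\sigma_0$ by at most $|I|e^{-\mu\tau/k}$ in total variation.*

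*Proof.* Reveal the leaves one at a time. Given the evidence so far, the labels along the path from the next leaf to the root form a Markov chain. On a segment of length $s$ with no branching or hint inside it, the transition probabilities have the form
$$\frac{h(b)(1+z\mathbf 1[a=b])}{1+zh(a)}\ \ge\ \frac{h(b)}{1+z},\qquad z=\frac{k}{e^{\mu s}-1},$$
where $h$ is a probability vector. The segment therefore contracts total variation by a factor of at most
$$\frac z{1+z}=\Big(1+\frac{e^{\mu s}-1}k\Big)^{-1}\le e^{-\mu s/k}.$$
The segment lengths sum to $\tau$. ∎

**Lemma 3.5 (Planting).** *For $i\in[N]$, let column $i$ of a finite table consist of samples from a law $\pi_i$, with all entries independent. Overwrite entry $J_i$ of column $i$ by a fixed value $a_i$ with $\pi_i(a_i)\ge c$. Suppose $J$ is independent of the table and $\mathbb P[J_I=j_I]\le\theta^{|I|}$ for all $I$ and $j_I$. If $N\theta/c\le\delta^2\le1$, the law of the table changes by at most $\delta$.*

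*Proof.* Let $J'$ be an independent copy of $J$. The likelihood ratio has second moment
$$\mathbb E\prod_{i:J_i=J_i'}\frac1{\pi_i(a_i)}\le\sum_{I\subseteq[N]}(\theta/c)^{|I|}\le e^{\delta^2}\le1+2\delta^2.$$
Apply Cauchy–Schwarz. ∎

The following lemma is the core of the paper. Think of the random channel $K$ as a secret key. A state may determine its label completely for someone who knows $K$. We assume only that a limited number of labeled samples look like samples from a weak channel. The conclusion is that, after time $O(\log S)$, the key is of almost no help in decoding.

**Lemma 3.6 (Forgetting).** *Fix a channel $\mathcal Q$ with finitely many outputs and $\delta\in(0,1/2)$. For every $S\ge2$ there are integers $1\le\tau=O(\log S)$ and $m=S^{O(1)}$ with the following property. Let $\nu\preceq\mathcal Q$ be a channel into $\Sigma$. Let $K$ be a random channel into $\Sigma$, taking finitely many values, such that*
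$$\big\|\,\mathbb E\big([K]^{\otimes m}\big)-[\nu]^{\otimes m}\big\|\le\delta.\tag{3}$$
*Then for every $S$-bit protocol on $\Sigma$ and every integer $t$,*
$$\mathbb E\operatorname{def}(\Phi_t^\tau K,\ \mathcal B^\tau\mathcal Q)\le24\delta.$$

*Proof.* Let $c$ be the smallest positive probability in $[\mathcal Q]$. Set
$$s=S+\log_2\frac1\delta,\quad\tau=\Big\lceil\frac k\mu\ln\frac s\delta\Big\rceil,\quad N=\Big\lceil\frac{e^\tau}\delta\Big\rceil,\quad r=\Big\lceil\frac{4N}{c^2\delta^2}\Big\rceil,\quad m=\Big\lceil\frac{kNr}\delta\Big\rceil.$$

Draw the tree independently of $K$, give the leaves states through $K$, and let $M$ be the resulting root state. If there are more than $N$ leaves, keep the first $N$ and set $M$ to a default state. This changes the law of $(\sigma_0,K,M)$ by at most $\delta$. If there are fewer, add dummy leaves with independent uniform labels. Write $\sigma=(\sigma_0,\sigma_1,\dots,\sigma_N)$ for the root and leaf labels.

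*Step 1: replace the key by a table.* For each $i\in[N]$, choose $J_i$ uniformly from $[r]$. Put $\ell_{iJ_i}=\sigma_i$, and let all other $\ell_{ij}$ be independent uniform labels. Draw $Z_{ij}\sim K(\cdot|\ell_{ij})$ independently, and give leaf $i$ the state $Z_{iJ_i}$. This leaves the law of $(\sigma_0,K,M)$ unchanged.

The likelihood of $K$ is $\prod_{ij}K(Z_{ij}|\ell_{ij})$. We may therefore generate $K$ last, by a kernel applied to $(\ell,Z)$ alone.

For each fixed $\ell$, the law of $Z$ is within $2\delta$ of $\bigotimes_{ij}\nu(\cdot|\ell_{ij})$. To see this, scan a sequence of labeled samples, and fill each cell in turn with the next sample that has the required label. The expected number of samples used is $kNr$, so $m$ suffice except with probability $\delta$. Then apply (3).

At a cost of $2\delta$, we now draw $Z$ through $\nu$, and keep the same kernel for $K$. Since $\nu\preceq\mathcal Q$, we can first draw types $Y_{ij}\sim\mathcal Q(\cdot|\ell_{ij})$ and then generate each $Z_{ij}$ from $Y_{ij}$ alone. Call this experiment $P$. Put
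$$y_i=Y_{iJ_i},\qquad O=(\mathcal T,y_1,\dots,y_N).$$
The channel from $\sigma_0$ to $O$ is $\preceq\mathcal B^\tau\mathcal Q$.

Given $(\sigma,O)$, apply Lemma 3.5 to the entries $(\ell_{ij},Y_{ij})$ with $\theta=1/r$. Since $K$ is generated from these entries, there is a law $P^*$ with
$$\|P_{O,K}-P_O\otimes P^*\|\le\delta.\tag{4}$$

*Step 2: the root state points to few entries.* Let $W$ consist of $O$, $Y$, $Z$ and the protocol's random choices. Let $U_i=\{j:Y_{ij}=y_i\}$. Conditionally on $W$:

- $J$ is uniform on $\prod_iU_i$ and independent of $\sigma$.
- $\sigma$ has its posterior law given $O$.
- $M$ is a function of $J$.
- Given also $(J,\sigma)$, the unplanted labels $\ell_{ij}$ are independent, each with its posterior law given $Y_{ij}$.

By Chebyshev's inequality, all $|U_i|\ge cr/2$ except with probability $4N/(cr)\le\delta$. Fix such a $W$.

We partition each fiber of the map $J\mapsto M$ into cells. Let $A'$ be the part of the fiber not yet assigned. While $A'$ has density at least $2^{-s}$ in $\prod_iU_i$, choose an inclusion-maximal set $I$ for which some $j_I$ satisfies
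$$\mathbb P[J_I=j_I\mid J\in A']\ge\prod_{i\in I}\frac2{|U_i|}.$$
The empty set qualifies, so such an $I$ exists. Make $A=A'\cap\{J_I=j_I\}$ a cell, and write $I_A=I$.

The density bound gives $|I_A|\le s$. Maximality gives, for every $I'$ disjoint from $I_A$,
$$\mathbb P[J_{I'}=j_{I'}\mid J\in A]\le\big(4/(cr)\big)^{|I'|}.\tag{5}$$
The unassigned points of all fibers have total probability at most $2^S2^{-s}=\delta$.

*Step 3: these entries have little influence.* Let $A$ be the cell containing $J$. Together with $W$, it determines $M$. Condition on $(W,A,\sigma)$, and apply Lemma 3.5 and (5) to the labels $(\ell_{ij})_{j\in U_i}$ for $i\notin I_A$. At a cost of $\delta$, we may remove the planting from these columns. The law of $\ell$ then depends only on $(W,A,\sigma_{I_A})$.

The cell $A$ is independent of $\sigma$ given $W$. So by Lemma 3.4, the law of $\sigma_0$ given $(W,A,\sigma_{I_A})$ is within $se^{-\mu\tau/k}\le\delta$ of its law given $O$.

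Including the two exceptional events of Step 2, the law of $(\sigma_0,O,K,M)$ under $P$ is within $4\delta$ of a law of the form
$$P(\sigma_0|O)\,P'(O,K,M).$$
By (4), $P'_{O,K}$ is within $5\delta$ of $P_O\otimes P^*$. At a further cost of $5\delta$ we thus reach the law
$$P(\sigma_0,O)\,P^*(K)\,P'(M|O,K).$$
Under this law, for each value of $K$, the channel $\nu'_K$ from $\sigma_0$ to $M$ satisfies $\nu'_K\preceq\mathcal B^\tau\mathcal Q$.

The total cost is $\delta+2\delta+4\delta+5\delta=12\delta$. Restoring the original marginal of $K$ at most doubles it. Hence $\mathbb E\,d(\Phi_t^\tau K,\nu'_K)\le24\delta$. ∎

### 3.4 The time–memory lower bound

> **Theorem 3.7 (Optimality of BP).** *In the model of Definition 2.1, fix $\beta\in(\alpha,1)$ and $\epsilon>0$. There is $C$ such that, for every $S$-bit protocol and every integer $t\ge1$,*
> $$\mathbb P[\operatorname{acc}(t)>\mathrm{BP}(\beta)+\epsilon]\le C\min\big\{t\,e^{-n/S^C},\ e^{CSt-n/C}\big\}.$$

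*Proof.* We prove the first bound here and the second in Appendix C.

Take $\mathcal Q$ and $\delta_0$ from Lemma 3.3, decreasing $\delta_0$ so that $\delta_0\le\min(1,\epsilon/2)$. Let $\delta=\delta_0/25$. Take $\tau$ and $m$ from Lemma 3.6, so that $G=S^{O(1)}$ in Lemma 3.1. Put
$$\eta=C_1e^{-n\delta^2/(36G^2)}.$$
Call an integer time $s$ *balanced* if $\Delta_s\le\delta/(6G)$, and *safe* if
$$\operatorname{def}(\Phi_s^\tau\nu_s,\mathcal Y_\beta)<\delta_0.$$

Fix a history $\mathcal F_s$ in which $s$ is safe and balanced, and let $\nu=\Phi_s^\tau\nu_s$. By Lemma 3.3, $\nu\preceq\mathcal Q$. We claim that $s+\tau$ is unsafe with conditional probability less than $2\eta/\delta$.

Suppose not, and let $K$ have the law of $\nu_{s+\tau}$ conditioned on $s+\tau$ being unsafe. For each fixed test $F$, (2) shows that the error $\mathcal E$ exceeds $\delta/2$ with probability at most $\eta$. After conditioning, this probability is at most $\delta/2$. Therefore
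$$\big|\mathbb E\big([K]^{\otimes m}F\big)-[\nu]^{\otimes m}F\big|\le\delta.$$
This holds for every $F$, which is (3). No union bound over tests is needed. Lemma 3.6 and part 1 of Lemma 3.3 now give
$$\mathbb E\operatorname{def}(\Phi_{s+\tau}^\tau K,\mathcal Y_\beta)\le24\delta<\delta_0.$$
But every value of $K$ is unsafe. This contradiction proves the claim. The same argument with $\nu=\nu^\circ$ shows that each time $s\le0$ is unsafe with probability less than $2\eta/\delta$.

Now consider the times $t,t-\tau,t-2\tau,\dots$, down to the first nonpositive one. By (1) and the claim, except with probability $O(t\eta)$, all of them are balanced and $t-\tau$ is safe. Apply (2) to the $k!$ tests that measure accuracy under each permutation. Except with further probability $O(\eta)$,
$$\operatorname{acc}(t)\le\mathrm{BP}(\beta)+\delta_0+\delta+\Delta_t\le\mathrm{BP}(\beta)+\epsilon.$$
Since $S\ge2$, we have $\eta\le C_1e^{-n/S^C}$ for large $C$. ∎

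A monotone function is continuous at all but countably many points. At each continuity point $\alpha$ of $\mathrm{BP}$, the accuracies in Theorems 3.2 and 3.7 match.

## 4 Distributed community detection without hints

### 4.1 Below the Kesten–Stigum threshold

**Lemma 4.1.** *If $\lambda^2<2\mu$, then $\mathrm{BP}(\beta)\le1/k+O(\sqrt\beta)$ as $\beta\to0$.*

*Proof.* Read the tree from the leaves upward. Start at time $0$ with no information, and add hints at integer times. Write the posterior of a lineage at time $t$ as $(1+x)/k$, so that $\mathbb Ex=0$. Let $\langle\cdot\rangle$ denote the average over the $k$ coordinates, and put $D(t)=\mathbb E\langle x^2\rangle$.

Drift for time $s$ multiplies $x$ by $e^{-\mu s}$. A round of hints increases $D$ by at most $k\beta$.

For a branching, let $x$ and $y$ be independent copies. Relative to their product law, the observations of the two lineages have density
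$$Z=\langle(1+x)(1+\mathbf Py)\rangle\ge\min_{a,b}w(a,b)>0.$$
The new posterior is proportional to $(1+x)(1+\mathbf Py)$. So the new value of $D$ is $\mathbb E\psi(x,y)$, where
$$\psi(x,y)=\frac{\langle(1+x)^2(1+\mathbf Py)^2\rangle}{Z}-Z.$$
This function is smooth on its compact convex domain. It satisfies $\psi(x,0)=\langle x^2\rangle$ and $\psi(0,y)\le\lambda^2\langle y^2\rangle$.

Let $g(x)=\mathbb E_y\psi(x,y)-\psi(x,0)$. Since $\mathbb Ey=0$, Taylor expansion in $y$ shows that the second derivatives of $g$ are $O(D)$. Expansion in $x$ then gives $\mathbb Eg(x)=g(0)+O(D^2)$. Thus $\mathbb E\psi\le(1+\lambda^2)D+O(D^2)$, and between integer times
$$D'\le-(2\mu-\lambda^2)D+O(D^2).$$

Let $\kappa=2\mu-\lambda^2$. For small $\beta$, induction over unit intervals gives $D(t)\le k\beta/(1-e^{-\kappa/2})$ for all $t$. The advantage over guessing is at most $\sqrt{D(t)}$. Let the depth tend to infinity and use martingale convergence. ∎

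Choosing a small $\beta$ in Theorem 3.7 and summing over times gives the following.

> **Corollary 4.2 (Hardness below KS).** *Let $\alpha=0$ and $\lambda^2<2\mu$. For each $\epsilon>0$ there is $C$ such that, for every $S$-bit protocol,*
> $$\mathbb P\big[\operatorname{acc}(t)>1/k+\epsilon\text{ for some }t\in\{1,\dots,T\}\big]\le C\min\big\{T^2e^{-n/S^C},\ e^{CST-n/C}\big\}.$$

### 4.2 Above the Kesten–Stigum threshold

The protocol below uses a linear update similar to the asynchronous Oja update of [MMM18]. It rounds to one bit after each epoch. A single comparison then removes the constant eigenvector, taking the place of orthogonalization.

**Algorithm 1** (one epoch of length $L+1$ at node $u$; initially $b'_u=1$).

1. Set $b_u:=b'_u$, $y_u:=b_u$ and $z_u:=1$. Throughout the epoch, output $1$ if $b_u=1$ and $2$ otherwise.
2. For $L$ time units, on meeting $v$, set $y_u:=y_u+\lambda y_v$ and $z_u:=z_u+z_v$. If $z_u>B$, set $z_u:=B+1$ and $y_u:=0$.
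3. Set $c_u:=\operatorname{sign}(y_u)$, using a fair coin if $y_u=0$. Set $b'_u$ to a fresh fair sign.
4. At the first meeting in the last time unit, say with $v$, set $b'_u:=c_u$ if $c_u\ne c_v$.

For constant $L$ and $B$, the algorithm has finitely many states. We analyze it in Appendix D.

> **Theorem 4.3 (Tracking above KS).** *Consider the $(p,q)$ case with $\alpha=0$ and $\lambda^2>2\mu$. There are constants $L,B,C$ and $c>0$ such that, with probability $1-o(1)$, Algorithm 1 has $\operatorname{acc}(t)\ge1/k+c$ at all integer times $t\in[C\log n,e^{cn}]$.*

## 5 The hard phase

It remains to show that Corollary 4.2 applies to problems that can be solved with more memory. We use the following rule.

**Algorithm 2** (one epoch of length $L$). Each node stores whether it belongs to each of $k$ sets $A_1,\dots,A_k$. The sets are frozen during the epoch. A node outputs the least $a$ such that it belongs to $A_a$, or $1$ if there is none. It belongs to $A_a$ in the next epoch exactly when it had at least $\lambda L/2$ meetings with members of $A_a$ in this one.

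> **Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Consider the $(p,q)$ case with $\alpha=0$, $k\lambda\ge C_0$ and $\mu\le\lambda/(C_0\log k)$.*
>
> 1. *If Algorithm 2 is started from the true communities, then for a suitable constant $L$ it uses $O(1)$ bits and keeps accuracy at least $0.98$ for $e^{\Omega(n)}$ time, with probability $1-e^{-\Omega(n)}$.*
> 2. *There are a constant $C$ and an $O(n\log^2n)$-bit protocol, started with identifiers only, such that at each integer $t\ge C\log n$, $\operatorname{acc}(t)\ge0.98$ with probability $1-o(1)$.*

The proof is in Appendix E. For example, take $k$ large, $\lambda=C_0/k$, and
$$\frac{C_0^2}{2k^2}<\mu\le\frac1{k\log k}.$$
Both Corollary 4.2 and Theorem 5.1 then apply. The memory needed to find the communities in polylogarithmic time is $\tilde\Theta(n)$ bits per node. With $n^{o(1)}$ bits, the time needed is at least $\exp(n^{1-o(1)})$.

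## A Tree approximation

*Proof of Lemma 3.1.* Let $\rho_t$ be the empirical law of label–state pairs, so that $\|\rho_t-[\nu_t]\|=\Delta_t$. We first prove the bound with $\rho_{t+\tau}$ in place of $[\nu_{t+\tau}]$. Give each pair a Poisson clock of rate $k/n$, and accept a ring as a meeting with probability $w(\sigma_u,\sigma_v)/k$. The clocks are independent of the labels.

*The mean.* Choose $m$ nodes uniformly with replacement, and explore their rings backward from time $t+\tau$ to time $t$. Compare this with $m$ independent trees that branch at rate $k$, in which every lineage has an independent uniform name in $[n]$. The two explorations can be coupled to agree unless two lineages share a name. The number of lineages has second moment at most $2m^2e^{2k\tau}$, so this event has probability at most $m^2e^{2k\tau}/n$.

In the independent trees, the leaves are i.i.d. from $\rho_t$. Replacing this law by $[\nu_t]$ costs at most $me^{k\tau}\Delta_t$. Now run these trees forward. The label on a lineage stays uniform. Between integer times, the channel $\nu$ from its label to its state solves
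$$\dot\nu(x'|a)=\sum_{b,x,y}\mathbf P(a,b)\,\nu(x|a)\,\nu(y|b)\,\Gamma_s(x'|x,y)-\nu(x'|a)+\mu\Big(\frac1k\sum_b\nu(x'|b)-\nu(x'|a)\Big).$$
Here $\Gamma_s(\cdot|x,y)$ is the law of the new state of a node in state $x$ that meets state $y$ at time $s$.

The channel defined by the causal tree solves the same equation, as one sees by conditioning on the first event below the root. The two channels also have the same updates at integer times. By uniqueness of solutions, they agree. Hence
$$\big|\mathbb E[\rho_{t+\tau}^{\otimes m}F\mid\mathcal F_t]-[\Phi_t^\tau\nu_t]^{\otimes m}F\big|\le me^{k\tau}\Delta_t+m^2e^{2k\tau}/n.$$

*Concentration.* Changing one node changes $\rho^{\otimes m}F$ by at most $m/n$. Run two configurations that differ at one node with the same clocks and coins. Each disagreement creates another at rate at most $k$, so their expected number stays at most $e^{k\tau}$.

Consider the Doob martingale of $\rho_{t+\tau}^{\otimes m}F$, exposing the local updates at integer times one node at a time. Its jumps are at most $b=2me^{k\tau}/n$. Its predictable quadratic variation is at most $v=(k+\mu+1)n\tau b^2$. Freedman's inequality in continuous time [vdG95] says that a martingale with these bounds deviates by $y$ with probability at most $2\exp(-y^2/(2v+2by))$. Only $y\le1$ matters, and the bound for $\rho_{t+\tau}$ follows.

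Passing to $[\nu_{t+\tau}]$ costs at most $m\Delta_{t+\tau}$. We bound this by applying the case $m=1$ to the $k$ label indicators, and enlarge $C_1$.

For $t\le0$, the states are fixed and the labels are independent. The $m$ sampled nodes are distinct except with probability $m^2/n$, which controls the mean. McDiarmid's inequality gives concentration, and (1) controls the passage to $[\nu_t]$. ∎

## B The barrier channel

*Proof of Lemma 3.3.* Let $\gamma=(\beta-\alpha)/(1-\alpha)$. Almost surely, the first branching or hint lies at positive depth, and drift up to that depth can produce any label. The laws $\mathcal Y_\beta(\cdot|a)$ are therefore mutually absolutely continuous. In particular, their pointwise minimum has mass $c_0>0$.

Put $\eta=\gamma c_0/(4k)$. Choose $\delta_0$ so that every $[0,1]$-valued test with mean at most $4k\delta_0/\gamma$ under one of these laws has mean at most $\eta$ under all of them.

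Let $\mathcal Y'\preceq\mathcal Y_\beta$ report the cell containing the posterior, in a finite partition of the simplex into convex cells of diameter at most $\delta_0$. Resampling the observation given its cell simulates $\mathcal Y_\beta$ from $\mathcal Y'$ with error at most $\delta_0$. Let $\mathcal Q$ give the output of $\mathcal Y'$ and, independently with probability $\gamma$, the label itself.

*Part 1.* Hints of probability $\beta$ can be split at random into two independent families, of probabilities $\alpha$ and $\gamma$. Keep the first family down to depth $\tau$ and the second at depth exactly $\tau$. Replace the subtree below each leaf by its $\mathcal Y'$-output. This simulates $\mathcal B^\tau\mathcal Q$ from $\mathcal Y_\beta$.

*Part 2.* There is $\nu'\preceq\mathcal Y'$ with $d(\nu,\nu')\le2\delta_0$. Let
$$B_a=\{x:\nu(x|a)<(1-\gamma/2)\nu'(x|a)\},\qquad B=\bigcup_aB_a.$$
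Then $\nu'(B_a|a)\le4k\delta_0/\gamma$. Since $\nu'\preceq\mathcal Y_\beta$, it follows that $\nu'(B|b)\le k\eta$ for every $b$.

The measure $\min_a\nu'(\cdot|a)$ has mass at least $c_0$, and so has mass at least $c_0/2$ outside $B$. Define $\nu''\preceq\nu'$ by replacing each output in $B$ with a sample from this measure, restricted to the complement of $B$ and normalized. Then $\nu''$ vanishes on $B$, and elsewhere
$$\nu''\le(1+2k\eta/c_0)\nu'=(1+\gamma/2)\nu'.$$
Hence $(1-\gamma)\nu''\le\nu$ everywhere. We can therefore write
$$\nu(\cdot|a)=(1-\gamma)\nu''(\cdot|a)+\gamma\,\xi_a$$
with probability laws $\xi_a$. To simulate $\nu$ from $\mathcal Q$, sample from $\xi_a$ when the label $a$ is revealed, and use $\nu''$ otherwise. ∎

## C The lower bound for large memory

We need a pinning lemma in which the number of samples does not depend on $|\Sigma|$.

**Lemma C.1.** *For all $N$ and $\delta>0$ there is $L_0=L_0(k,N,\delta)$ with the following property. Let $K$ be a random channel into a finite set $\Sigma$. There are a list $R$ of a fixed number, at most $L_0$, of samples from $[K]$, and kernels $\kappa_R$ on $\Sigma^N$, such that for every $\ell\in[k]^N$,*
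$$\mathbb E_R\Big\|\,\mathbb E\Big[\bigotimes_iK(\cdot|\ell_i)\,\Big|\,R\Big]-\kappa_R\bigotimes_i\bar K_R(\cdot|\ell_i)\Big\|\le\delta,\qquad\text{where }\bar K_R=\mathbb E[K|R].$$

*Proof.* Given $K$, draw $(\ell_i,X_i)_{i\le N}$ and a further infinite sequence, all i.i.d. from $[K]$. Let $R_j$ be the first $j$ terms of that sequence. Choose $\zeta>0$ with $k^N\sqrt{3N\zeta}\le\delta$. Partition the simplex into $B$ convex cells, on each of which entropy varies by at most $\zeta$. Put $L_1=N\lceil\ln(kB)/\zeta\rceil$.

The sequence $H_j=H(\ell_1|X_1,R_j)$ is nonincreasing and lies in $[0,\ln k]$. So some $j\le(L_1+N)\lceil\ln k/\zeta\rceil$ satisfies $H_j-H_{j+L_1+N}\le\zeta$. Let $Y_i$ be the cell containing the posterior of $\ell_i$ given $(X_i,R_j)$. Then $H(\ell_i|Y_i,R_j)\le H_j+\zeta$.

Similarly, $H'_h=H(\ell_1,Y_1|R_{j+h})$ is nonincreasing and lies in $[0,\ln(kB)]$. So some $h\le L_1$ satisfies $H'_h-H'_{h+N}\le\zeta$. Set $R=R_{j+h}$.

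By exchangeability and the chain rule,
$$\sum_iH(\ell_i,Y_i|R)-H(\ell,Y|R)\le N\zeta$$
and
$$I(\ell;X|Y,R)=H(\ell|Y,R)-H(\ell|X,R)\le N(H_j+\zeta)-N(H_j-\zeta)=2N\zeta.$$
Thus the law of $(R,\ell,Y,X)$ has relative entropy at most $3N\zeta$ with respect to
$$\mathbb P(R)\,\prod_i\mathbb P(\ell_i,Y_i|R)\ \mathbb P(X|Y,R).$$
Let $\kappa_R$ compute the cells $Y$ and then sample from $\mathbb P(X|Y,R)$. Under both laws, $\ell$ is uniform and independent of $R$. Pinsker's inequality finishes the proof, with a factor $k^N$ lost by fixing $\ell$. ∎

*Proof of the second bound in Theorem 3.7.* Keep $\mathcal Q$ and $\delta_0$ as before. Set $\delta=\delta_0/6$ and $N=\lceil e/\delta\rceil$. Take $L_0$ from Lemma C.1, and put $\Lambda=(k2^S)^{L_0}/\delta$.

By (1) and (2) with $m=\tau=1$, there is $\eta=O(e^{-\Omega(n)})$ such that, for each fixed test, the error in Lemma 3.1 exceeds $\delta$ with probability at most $\eta$. We claim that every event $B$, possibly involving extra randomness, satisfies
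$$\mathbb P[B]\ge\Lambda^t\eta/\delta\quad\Longrightarrow\quad\operatorname{def}(\mathbb E[\nu_t|B],\mathcal Y_\beta)<\delta_0.\tag{6}$$

For $t=0$, considering each test separately gives $d(\mathbb E[\nu_0|B],\nu^\circ)\le2\delta$. For the step from $t$ to $t+1$, the same reasoning gives
$$d\big(\mathbb E[\nu_{t+1}|B],\ \mathbb E[\Phi_t^1\nu_t|B]\big)\le2\delta.$$

Apply Lemma C.1 to the law of $\nu_t$ given $B$. Except with conditional probability $\delta$, the value of $R$ has conditional probability at least $1/\Lambda$. For such values, the induction hypothesis and Lemma 3.3 give $\bar K_R\preceq\mathcal Q$.

We can now approximate $\mathbb E[\Phi_t^1\nu_t|B]$ from $\mathcal B^1\mathcal Q$. Draw $R$, and pad the tree to $N$ leaves with dummies. Turn the types into samples from $\bar K_R$, apply $\kappa_R$, and run the protocol. Rare values of $R$, trees with more than $N$ leaves, and Lemma C.1 each contribute error at most $\delta$. The total error is at most $5\delta<\delta_0$, which proves (6).

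Fix a permutation, and let $B$ be the event that its accuracy under $[\nu_t]$ is at least $\mathrm{BP}(\beta)+\delta_0$. By (6), $\mathbb P[B]<\Lambda^t\eta/\delta$. Sum over permutations, use (1), and note that $\Lambda=e^{O(S)}$. ∎

## D Analysis of Algorithm 1

*Proof of Theorem 4.3.* For $f\in[-1,1]^k$, let $\bar f$ be its average and let $\operatorname{osc}f=\max f-\min f$. Let $f_j(a)$ be the mean of $b'$ over nodes with label $a$ at the end of epoch $j$. Let $\Theta(f)$ be the corresponding vector after one epoch on the causal tree, when the leaf bits have means $f$.

*The map $\Theta$.* Let $g(a)$ be the mean of $c$ given label $a$ at Step 3. In Step 4, a meeting occurs with probability $1-e^{-1}$, and $b'_u$ then has conditional mean $(c_u-c_v)/2$. Therefore
$$\Theta(f)(a)=c_1\,(g(a)-\bar g),\qquad c_1=\tfrac12(1-e^{-1})(1-\lambda)e^{-\mu}.$$

In the $(p,q)$ case, a spawned lineage copies its parent's label with probability $\lambda$ and otherwise gets a uniform label. Let $\mathcal C$ be the set of leaves of the depth-$L$ tree that are joined to the root by copies only, with no resampling. Labels outside $\mathcal C$ do not depend on the root label. Thus $g(a)=\varphi(f(a),f)$, where $\varphi(x,f)$ is the mean of $c$ when the bits in $\mathcal C$ have mean $x$. Because of the cap $B$, $\varphi$ is a polynomial.

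Without overflow, $y=\sum_i\lambda^{h_i}b_i$, where $h_i$ is the number of spawnings on the path to leaf $i$. So the mean of $c$ is nondecreasing in every leaf bit. Considering only the tree with no branching and no resampling gives
$$\partial_x\varphi\ge e^{-(1+\mu)L}\quad\text{everywhere}.$$
At $(x,f)=(0,0)$, the bits are independent and fair. Given the tree, leaf $i$ lies in $\mathcal C$ with probability $e^{-\mu L}\lambda^{h_i}$. Hence
$$\partial_x\varphi(0,0)=e^{-\mu L}\,\mathbb E\big[|y|\,\mathbf 1[z\le B]\big].$$

Let $V=\sum_i\lambda^{2h_i}$. As functions of the depth,
$$(\mathbb EV)'=\lambda^2\mathbb EV,\qquad(\mathbb EV^2)'=2\lambda^2(\mathbb EV)^2+\lambda^4\mathbb EV^2.$$
Without the cap, it follows that $\mathbb Ey^2=e^{\lambda^2L}$ and $\mathbb Ey^4\le3\mathbb EV^2\le6e^{2\lambda^2L}$. Hölder's inequality gives $\mathbb E|y|\ge e^{\lambda^2L/2}/\sqrt6$.

Since $\lambda^2>2\mu$, we can choose $L$ and then $B$ so that $c_1\partial_x\varphi(0,0)>4$. Continuity near zero and the global lower bound give constants $c_2,c_3>0$ such that
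$$|\bar f|\le c_2\quad\Longrightarrow\quad\operatorname{osc}\Theta(f)\ge\min(4\operatorname{osc}f,\ c_3).\tag{7}$$

*Finite populations.* Let $e_j=\max_a|f_{j+1}(a)-\Theta(f_j)(a)|$. From now on, index $\Delta$ and $\mathcal F$ by epochs. Lemma 3.1 gives
$$\mathbb E[e_j\mid\mathcal F_j]=O(\Delta_j+n^{-1/2}).\tag{8}$$
Also, with probability $1-e^{-\Omega(n)}$, we have $e_j\le\min(c_2,c_3/4)$ for the first $e^{\Omega(n)}$ epochs. Since $\Theta(f)$ has average zero, (7) then applies at each of these epochs $j\ge1$.

*Breaking the symmetry.* Fix a large $H$. Call epoch $j$ *good* if $\Delta_j\le\sqrt{H/n}$ and at least $n/(4k)$ nodes with final label $1$ have no meeting in Step 4. By (1) and Lemma 3.1, each epoch is good with probability $1-O(e^{-2H})-o(1)$. By Markov's inequality, at least half of the first $\lceil\log n\rceil$ epochs are good, with a probability of the same form.

Condition on all labels and meetings. In a good epoch, $f_j(1)-f_j(2)$ contains a sum of at least $n/(4k)$ fresh fair signs, with a common coefficient of at least $1/n$. Given all other coins used so far, the central limit theorem shows that $\operatorname{osc}f_j\ge H/\sqrt n$ with probability at least some $c(H)>0$.

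Let $j^*\ge1$ be the first epoch with $\operatorname{osc}f_j\ge H/\sqrt n$ and $\Delta_j\le\sqrt{H/n}$. Removing the conditioning, $j^*\le\lceil\log n\rceil$ except with probability $O(e^{-2H})+o(1)$.

*Growth.* Labels evolve independently, and their mean frequencies move toward uniform. So $\mathbb E[\Delta_{j^*+i}|\mathcal F_{j^*}]=O(\sqrt{H/n})$ for all $i\ge0$. By (8) and Markov's inequality, $e_{j^*+i}\le2^iH/\sqrt n$ for all $i\ge0$, except with probability $O(H^{-1/2})$. Since $\operatorname{osc}f_{j+1}\ge\operatorname{osc}\Theta(f_j)-2e_j$, induction using (7) gives
$$\operatorname{osc}f_{j^*+i}\ge\min\big(2^iH/\sqrt n,\ c_3/2\big).$$
The oscillation thus reaches $c_3/2$ within $O(\log n)$ epochs and remains at least this large for $e^{\Omega(n)}$ epochs. These constants do not depend on $H$. Letting $H\to\infty$ shows that the failure probability is $o(1)$.

During the next epoch, drift multiplies the oscillation of the output bits by at least $e^{-\mu(L+1)}$ on the tree. Match the two outputs to the labels with the largest and smallest means. On the tree, this gives accuracy at least $1/k+e^{-\mu(L+1)}c_3/(4k)$. By (1), (2) and a union bound, half of this advantage holds at all the stated times. ∎

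## E Analysis of the hard phase

*Proof of Theorem 5.1.* Let $\xi=1/100$ and $L=\lceil C_2\log k/\lambda\rceil$, where $C_2$ is a large absolute constant. Then choose $C_0$ so large that $\mu L\le\xi/100$ and $1/(k\lambda)\le\xi/100$.

Let $V_a$ be the set of nodes whose current label is $a$. Call $A$ a *sketch* of $a$ if $|A\triangle V_a|\le\xi n/k$. We will use the fact that, during one epoch, a label path visits $a$ without being constant with probability at most $2\mu L/k$.

*Part 1.* Suppose that $A_a$ is a sketch of $a$ and $\Delta_t\le\xi/(10k)$. Let $f(b)$ be the fraction of $V_b$ lying in $A_a$. Then $f(a)\ge1-2\xi$, $f(b)\le2\xi$ for $b\ne a$, and $\bar f\le2/k$.

On the causal tree, condition on the root's label path $b(s)$, where $s$ is the time since the epoch began. The root's meetings with $A_a$ form a Poisson process of intensity
$$\lambda e^{-\mu s}f(b(s))+(1-\lambda e^{-\mu s})\bar f.$$
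This is at least $0.9\lambda$ if the path stays at $a$, and at most $0.1\lambda$ if it avoids $a$. In either case, the rule errs with probability $e^{-\Omega(\lambda L)}\le\xi/(10k)$. Including the remaining paths, the error probability is at most $\xi/(5k)$.

By (1) and (2), the new set is a sketch of $a$ with probability $1-e^{-\Omega(n)}$. With a probability of the same form, the frozen set differs from $V_a$ in at most $2\xi n/k$ nodes throughout the epoch. A node's output is wrong only if it lies in some $A_a\triangle V_a$. So the accuracy is at least $1-2\xi$, and a union bound over epochs finishes this part. Counters can be capped at $\lceil\lambda L/2\rceil$, so the memory is constant.

*Part 2.* We first show that the meetings of one epoch determine sketches of all communities at its end. With probability $1-o(1)$, each final $V_b$ has size $(1+o(1))n/k$ and differs from $V_b(s)$ in at most $3\mu Ln/k$ nodes, for all times $s$ in the epoch. Condition on such label paths.

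Let $\Lambda=\lambda Ln/(2k)$. For a set $A$ of size $\lfloor n/k\rfloor$, put $f_b(s)=k|A\cap V_b(s)|/n$. The number of meetings inside $A$ is Poisson with mean
$$\Lambda\Big(\frac1L\int_0^L\sum_bf_b(s)^2\,ds+\frac{1-\lambda}{k\lambda}+o(1)\Big).$$
If $A$ is not a sketch of any community at the end of the epoch, then
$$\sum_bf_b(s)^2\le\max_bf_b(s)\le1-\xi/2+3\mu L+o(1),$$
so the mean is at most $(1-\xi/3)\Lambda$. For a set of this size that is closest to a final community, the mean is at least $(1-\xi/10)\Lambda$.

Call $A$ *dense* if it contains at least $(1-\xi/4)\Lambda$ meetings. There are at most $(ek)^{n/k}$ candidate sets, and the relevant Poisson tails are $e^{-\Omega(\xi^2\Lambda)}$. So for large $C_2$, with probability $1-o(1)$, every dense set is a sketch and every community has a dense sketch.

Two sketches belong to the same community exactly when they share more than $n/(2k)$ nodes. The dense sets therefore fall into $k$ recognizable classes. Take the lexicographically first set of each class.

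In the protocol, nodes record and exchange all known meetings from the last $O(\log n)$ time units. With probability $1-o(1)$, these are $O(n\log n)$ records of $O(\log n)$ bits each. Excess records are discarded.

Every pair meets at rate at least $(1-\lambda)/n$. The time for one node's records to reach everyone is thus dominated by a sum of independent exponentials with rates $(1-\lambda)i(n-i)/n$, for $1\le i<n$. For a suitable $C'$, this sum exceeds $C'\log n$ with probability $o(1/n)$.

Hence, with probability $1-o(1)$, at time $t$ all nodes know every meeting of the last epoch that ended before $t-C'\log n$. They all compute the same sketches by exhaustive search. Each node then simulates Algorithm 2 from those sketches up to time $t$. Its own output in this simulation depends only on the sketches and on meetings in its causal past, which it has recorded. Part 1 gives accuracy at least $0.98$. ∎
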